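\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\ppca}{\textsf{PPCA}}
\newcommand{\modsulq}{\textsf{MOD-SULQ}}
\newcommand{\eps}{\epsilon_p}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}

\title{Short Proofs of Near-Optimality for\\
Differentially-Private Principal Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chaudhuri, Sarwate and Sinha showed that the exponential mechanism finds the top
principal component of a data set with nearly as few samples as differential
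privacy permits. Their upper bound uses estimates for spherical caps, and their
lower bound uses a packing of the sphere. We give short proofs of both bounds that
need neither tool. The upper bound follows from halving an angle in one integral.
The lower bound follows from squaring the data points as complex numbers and
comparing the volumes of two Euclidean balls. Both proofs give slightly more than
the original ones: a logarithmic factor disappears from the upper bound, and a
constant improves in the lower bound.
\end{abstract}

\section{Introduction}

Principal components analysis (PCA) summarizes a collection of points in $\R^d$ by
the leading eigenvectors of its second moment matrix. When the points describe
people, even the first eigenvector can disclose something about one of them.
Differential privacy \citep{DMNS06} limits this disclosure by requiring that no
single record change the probability of any outcome by more than a factor
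$e^{\eps}$. The price is that more records are needed for an accurate answer.

\citet{CSS13}, whom we abbreviate as CSS, determined this price. Their main result
has two halves. An instance of the exponential mechanism, which they call \ppca,
approximates the top eigenvector to a fixed accuracy from about $d/(\eps\Delta)$
records, up to a logarithmic factor, where $\Delta$ is the eigengap. Conversely,
every $\eps$-differentially private algorithm needs that order of records. These
are Theorems 3 and 4 of their arXiv version, whose numbering we use when citing it.

Our aim is a simpler proof of this result. For the upper bound, CSS compare the set
of bad outputs with a second, smaller spherical cap, import an estimate for the
area of that cap, and tune its radius. We replace these steps by the substitution
$\theta=2\psi$ in the normalizing constant, followed by Markov's inequality.

For the lower bound, CSS build a packing from a concentration inequality and a cap
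estimate, prove a testing lemma for it, calculate and separate the eigenvectors of
their data sets, and use a second construction when $n$ is small. We prescribe the
eigenvector and solve one equation for the data. This gives a data set for every
point of a Euclidean ball, for all $n$ at once. The only geometry then needed is
that the volume of a ball in $\R^{d-1}$ scales as the $(d-1)$-st power of its
radius.

One hypothesis has to be made explicit. The lower bound proof of CSS changes
$d/\eps$ records, so it tacitly takes this number to be a positive integer. We
assume only that $\eps\le d$, and we show that their statement is false when $\eps$
is a sufficiently large constant multiple of $d$. For completeness we also reprove
their secondary lower bound, which concerns input perturbation and is the other
place where they use the packing.

\subsection*{Related Work}

The exponential mechanism is due to \citet{MT07}. Its use for eigenvectors and
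subspaces was developed further by \citet{KT13}, \citet{ADKMV19}, \citet{LMV21} and
\citet{MWKTV22}. The finite-sample analyses that we know bound the measure of a set
of nearly optimal outputs through caps or covering numbers, and pay a logarithmic
factor for it. \citet{YD25} find the exact limiting utility as $d\to\infty$ using
spherical integrals.

For concave scores on convex bodies, it is well known that contracting toward the
optimum avoids the logarithm \citep{KV06,BST14}. The version closest to ours is
Lemma 6.10 of \citet{Pure26}, which also applies Markov's inequality to an
exponential moment at half the inverse temperature. That idea is not ours. What we
add is that it works for a quadratic form on the sphere, where convexity is
unavailable, if one contracts the angle to the top eigenvector.

Lower bounds that combine group privacy with a packing appear in \citet{HT10} and
\citet{CH11}. Packings also underlie the matrix lower bounds of \citet{KT13},
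\citet{MWKTV22} and \citet{DNM26}. Replacing a packing by a volume ratio is a known
device in statistics \citep{DW13,CGZ16}, and Lemma~\ref{lem:volume} is an instance
of it. Our hard data sets consist of two blocks of repeated points, like those of
CSS. We find them by doubling angles, the classical treatment of axial data
\citep{MJ00}. Section~\ref{sec:sulq} uses the Donsker--Varadhan change of measure
in the manner of \citet{RZ16}. None of these results is assumed in the proofs
below.

\section{Preliminaries}

A data set is a list $\calD=(x_1,\ldots,x_n)$ of vectors in $\R^d$, $d\ge2$, each of
norm at most $1$. Its second moment matrix is $A=\frac1n\sum_j x_jx_j^T$, with
eigenvalues $\lambda_1\ge\cdots\ge\lambda_d\ge0$. The eigengap is
$\Delta=\lambda_1-\lambda_2$. When $\Delta>0$, the unit top eigenvector $v_1$ is
unique up to sign. Algorithms return a point $\hat v$ of the unit sphere
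$\Sp^{d-1}$, and the \emph{utility} of that point is $|\ip{\hat v}{v_1}|$.
Logarithms are natural.

\begin{definition}
A randomized algorithm $\calA$ is $\eps$-differentially private if
$\pr(\calA(\calD)\in S)\le e^{\eps}\,\pr(\calA(\calD')\in S)$ for every measurable
$S$, whenever $\calD'$ is obtained from $\calD$ by replacing one point.
\end{definition}

If $\calD$ and $\calD'$ differ in at most $m$ points, then $m$ applications of the
definition give
\begin{equation}\label{eq:group}
\pr(\calA(\calD)\in S)\le e^{\eps m}\,\pr(\calA(\calD')\in S).
\end{equation}

\section{Algorithms and results}

We recall the two algorithms of CSS for a single principal component, which is the
case covered by their sample complexity theorems.

\subsection{Input perturbation}

\modsulq, their variant of a method of \citet{BDMN05}, takes a further parameter
$\delta\in(0,1)$ and returns the top eigenvector of $A+N$. Here $N$ is symmetric,
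its entries on and above the diagonal are independent $\mathcal N(0,\beta^2)$
variables, and
\begin{equation}\label{eq:beta}
\beta=\frac{d+1}{n\eps}\sqrt{2\log\frac{d^2+d}{2\sqrt{2\pi}\,\delta}}
+\frac1{n\sqrt{\eps}}.
\end{equation}

\subsection{Exponential mechanism}

\ppca\ draws $\hat v$ from the Bingham distribution whose density with respect to
surface measure on $\Sp^{d-1}$ is proportional to
$\exp\bigl(\frac{n\eps}{2}u^TAu\bigr)$. It is $\eps$-differentially private; we
recall why in Section~\ref{sec:privacy}.

\subsection{Main results}

\begin{theorem}[Upper bound for \ppca]\label{thm:upper}
Let $\rho,\eta\in(0,1)$, and let the data set have eigengap $\Delta>0$. If
\begin{equation}\label{eq:upper}
n\ge\frac{4\log(1/\eta)+4(d-1)\log2}{\eps\Delta(1-\rho^2)},
\end{equation}
then the output of \ppca\ satisfies $\pr(|\ip{\hat v}{v_1}|>\rho)\ge1-\eta$.
\end{theorem}

Theorem 3 of CSS draws the same conclusion from
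\[
n>\frac{1}{\eps\Delta(1-\rho)}
\left(4\log\frac1\eta+2d\log\frac{8\lambda_1}{(1-\rho^2)\Delta}\right).
\]
Their condition implies \eqref{eq:upper}, because $1-\rho\le1-\rho^2$ and the last
logarithm is at least $\log 8$.

\begin{theorem}[Lower bound for all private algorithms]\label{thm:lower}
Let $d\ge3$, $0<\eps\le d$ and $0<\Delta\le\frac12$, and put
$1-\phi=\bigl(8(1+e^d)\bigr)^{-2/(d-2)}$. Suppose that
$1-\frac{1-\phi}{16}\le\rho<1$ and
\begin{equation}\label{eq:lower}
n\le\frac{d}{\eps\Delta}\sqrt{\frac{1-\phi}{16(1-\rho)}}.
\end{equation}
Then every $\eps$-differentially private algorithm has expected utility less than
$\rho$ on some data set of $n$ points in $\R^d$ with eigengap exactly $\Delta$.
\end{theorem}

Theorem 4 of CSS has the same $\phi$ and the same lower limit on $\rho$ (the case
$\rho\ge1$ is trivial). It assumes
\[
n<\frac{d}{\eps\Delta}\max\left\{1,\sqrt{\frac{1-\phi}{80(1-\rho)}}\right\}.
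\]
This implies \eqref{eq:lower}, since the square root in \eqref{eq:lower} is at least
as large as both terms of the maximum. We return to the hypothesis $\eps\le d$ at
the end of Section~\ref{sec:lower}.

The last statement is Theorem 5 of CSS with explicit constants.

\begin{theorem}[Lower bound for \modsulq]\label{thm:sulq}
If
\[
n<\frac19\cdot\frac{d^{3/2}\sqrt{\log(d/\delta)}}{\eps}\,\bigl(1-6(1-\rho)\bigr),
\]
then \modsulq\ has expected utility at most $\rho$ on some data set of $n$ points in
$\R^d$ with eigengap $1$.
\end{theorem}

\section{Analysis of \ppca}

\subsection{Privacy guarantee}\label{sec:privacy}

This is the standard argument of \citet{MT07}. Replacing one point changes the
exponent $\frac{\eps}{2}\sum_j\ip{x_j}{u}^2$ by at most $\eps/2$. So the
unnormalized density and its integral each change by a factor of at most
$e^{\eps/2}$, and their ratio changes by a factor of at most $e^{\eps}$.

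\subsection{Upper bound on utility}

For unit vectors $u$ and for $t\ge0$, put
\[
g(u)=\lambda_1-u^TAu\ \ge\ \Delta\bigl(1-\ip{u}{v_1}^2\bigr),
\qquad
Z(t)=\int_{\Sp^{d-1}}e^{-tg(u)}\,du.
\]

\begin{lemma}[Halving the angle]\label{lem:half}
For every $t\ge0$ we have $Z(t)\le2^{d-1}Z(2t)$.
\end{lemma}

\begin{proof}
Write $u=\pm v_1\cos\theta+w\sin\theta$, where $0\le\theta\le\pi/2$ and $w$ is a unit
vector orthogonal to $v_1$. The surface element is
$\sin^{d-2}\theta\,d\theta\,dw$, and $g(u)=g(w)\sin^2\theta$ because $v_1$ is an
eigenvector with eigenvalue $\lambda_1$. Substitute $\theta=2\psi$. Since
$\sqrt2\sin\psi\le\sin2\psi\le2\sin\psi$ for $0\le\psi\le\pi/4$, and $g(w)\ge0$,
\[
\int_0^{\pi/2}e^{-tg(w)\sin^2\theta}\sin^{d-2}\theta\,d\theta
\le
2^{d-1}\int_0^{\pi/4}e^{-2tg(w)\sin^2\psi}\sin^{d-2}\psi\,d\psi.
\]
Extend the last integral to $[0,\pi/2]$, integrate over $w$, and add the
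contributions of the two signs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $t=n\eps/4$. The output $\hat v$ has density $e^{-2tg}/Z(2t)$, so
\begin{equation}\label{eq:mgf}
\E\,e^{tg(\hat v)}=Z(t)/Z(2t)\le2^{d-1}.
\end{equation}
By Markov's inequality and \eqref{eq:upper},
\[
\pr\bigl(|\ip{\hat v}{v_1}|\le\rho\bigr)
\le\pr\bigl(g(\hat v)\ge\Delta(1-\rho^2)\bigr)
\le2^{d-1}e^{-t\Delta(1-\rho^2)}\le\eta.\qedhere
\]
\end{proof}

\subsection{Lower bound on utility}\label{sec:lower}

For $y\in\R^{d-1}$ with $\norm y\le1$, let $u_y=(y,\sqrt{1-\norm y^2})\in\Sp^{d-1}$.
Let $\calD_0$ consist of $n$ copies of $\sqrt\Delta\,u_0$. We first show that changing
a few points can turn the top eigenvector to any nearby $u_y$ while keeping the
eigengap. We then show that a private algorithm cannot follow all of these turns.

\begin{lemma}[Turning the eigenvector]\label{lem:turn}
Let $0<\Delta\le\frac12$, let $1\le m\le n$ be an integer, and suppose that
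$\norm y\le\min\bigl\{1,\frac{\sqrt3\,m}{4n\Delta}\bigr\}$. Then $m$ points of
$\calD_0$ can be replaced to give a data set $\calD_y$ with top eigenvector $u_y$ and
eigengap $\Delta$.
\end{lemma}

\begin{proof}
Identify a plane containing $u_0$ and $u_y$ with $\mathbb C$, so that $u_0=1$ and
$u_y=e^{i\alpha}$ with $\sin\alpha=\norm y$. Put $b=m/n$, and replace $m$ points by a
solution $z$ of
\[
(1-b)\Delta+bz^2=\Delta e^{2i\alpha}.
\]
This is an admissible data point, because
\[
|z|^4=\frac{\Delta^2}{b^2}\bigl|e^{2i\alpha}-(1-b)\bigr|^2
=\Delta^2+\frac{4\Delta^2(1-b)\sin^2\alpha}{b^2}\le\frac14+\frac34.
\]
By the choice of $z$, the squares $x_j^2$ of the new data points have mean
$\Delta e^{2i\alpha}$. For $v=e^{i\theta}$ we have
$\ip xv^2=\frac12|x|^2+\frac12\operatorname{Re}(x^2e^{-2i\theta})$, and averaging over
the data gives
\[
v^TAv=\tfrac12\operatorname{tr}A+\tfrac\Delta2\cos(2\alpha-2\theta).
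\]
Thus the two eigenvalues of $A$ in the plane differ by $\Delta$, and the larger one
belongs to $u_y$. Both are nonnegative, and all other eigenvalues are zero.
\end{proof}

\begin{lemma}[Comparing volumes]\label{lem:volume}
Let $0<r\le1$, and for each $\norm y\le r$ let $\calD_y$ differ from $\calD_0$ in at
most $m$ points. If $\calA$ is $\eps$-differentially private, then for some such $y$,
\[
1-\E|\ip{\calA(\calD_y)}{u_y}|\ge\frac{r^2}2\bigl(8e^{\eps m}\bigr)^{-2/(d-1)}.
\]
\end{lemma}

\begin{proof}
Let $L_y(v)=1-|\ip v{u_y}|=\frac12\min_\pm\norm{u_y\pm v}^2$, and put
$s_0=\frac{r^2}2(2e^{\eps m})^{-2/(d-1)}$. Integrating the tail of $L_y$ and using
\eqref{eq:group},
\begin{equation}\label{eq:tail}
\E\,L_y(\calA(\calD_y))\ge
\int_0^{s_0}\Bigl(1-e^{\eps m}\,\pr\bigl(L_y(\calA(\calD_0))\le s\bigr)\Bigr)\,ds.
\end{equation}
Fix a unit vector $v$ and let $v'$ consist of its first $d-1$ coordinates. If
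$L_y(v)\le s$, then $y$ is within distance $\sqrt{2s}$ of $v'$ or of $-v'$. The
fraction of the ball $\norm y\le r$ on which this happens is at most
$2(\sqrt{2s}/r)^{d-1}=e^{-\eps m}(s/s_0)^{(d-1)/2}$. The law of $\calA(\calD_0)$ does
not depend on $y$. So by Fubini's theorem, the average over the ball of the right
side of \eqref{eq:tail} is at least
\[
\int_0^{s_0}\bigl(1-(s/s_0)^{(d-1)/2}\bigr)\,ds
=\frac{s_0}{1+2/(d-1)}\ge s_0\,e^{-2/(d-1)}.
\]
The claim follows because $2e<8$.
\end{proof}

It remains to take $m$ close to $d/\eps$ and check the constants.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\gamma=\sqrt{16(1-\rho)/(1-\phi)}$. The hypotheses say that $0<\gamma\le1$ and
$\gamma\le d/(n\eps\Delta)$. Since $\eps\le d$, we can write
$\lfloor d/\eps\rfloor=\kappa d/\eps$ with $\frac12\le\kappa\le1$. Take
$m=\min\{n,\lfloor d/\eps\rfloor\}$. Then $\eps m\le\kappa d$ and
$m/(n\Delta)\ge\kappa\gamma$, so Lemmas~\ref{lem:turn} and~\ref{lem:volume} apply with
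$r=\sqrt3\,\kappa\gamma/4$. They give a data set with eigengap $\Delta$ on which
\[
1-\E|\ip{\hat v}{v_1}|
\ge\frac{3\kappa^2\gamma^2}{32}\bigl(8e^{\kappa d}\bigr)^{-2/(d-1)}
\ge\frac{3\gamma^2}{32}\bigl(\kappa e^{1-\kappa}\bigr)^2\bigl(8e^d\bigr)^{-2/(d-1)}.
\]
The last factor is at least $1-\phi$. Also $\kappa e^{1-\kappa}$ increases on
$[\frac12,1]$, so its square is at least $e/4>2/3$. Hence the right side exceeds
$\gamma^2(1-\phi)/16=1-\rho$.
\end{proof}

\paragraph{Why $\eps$ must be restricted.}
Take $n=1$. Consider the algorithm that scales its one data point to unit length,
unless it is zero, and then runs \ppca. This is $\eps$-differentially private. For a
scaled point we have $g(u)=1-\ip u{v_1}^2$, so \eqref{eq:mgf} and Jensen's inequality
give
\[
1-\E|\ip{\hat v}{v_1}|\le\E\,g(\hat v)\le\frac{4(d-1)\log2}{\eps}<\frac{3d}{\eps},
\]
whatever the original eigengap $\Delta>0$ was. If $\eps\ge48d/(1-\phi)$, the expected
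utility therefore exceeds $\rho=1-(1-\phi)/16$. Yet $n<d/(\eps\Delta)$ as soon as
$\Delta<d/\eps$, so Theorem 4 of CSS fails for such $\eps$. Since $1-\phi$ is bounded
away from zero for $d\ge3$, the hypothesis $\eps\le d$ can be relaxed by at most an
absolute constant factor.

\section{Analysis of \modsulq}\label{sec:sulq}

This section is independent of the preceding one. Random signs take the place of the
packing, and Jensen's inequality takes the place of Fano's.

\begin{proof}[Proof of Theorem~\ref{thm:sulq}]
Let $w$ be uniform on $\{\pm d^{-1/2}\}^d$ and independent of $N$, and let the data
set be $n$ copies of $w$. The output is $v_1(H)$, the top eigenvector of $H=ww^T+N$.
It suffices to show that $q=\E|\ip{v_1(H)}w|$ is at most $\rho$.

For fixed $w$, let $\ell_w$ be the logarithm of the ratio of the density of $ww^T+N$
to the density of $N$. Both are Gaussian, and
$\E\,\ell_w(H)=\sum_{i\le j}w_i^2w_j^2/(2\beta^2)\le1/(2\beta^2)$. For a fixed unit
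vector $v$ and $t\ge0$,
\[
\E\,e^{t|\ip vw|}\le2\prod_i\cosh\bigl(tv_i/\sqrt d\bigr)\le2e^{t^2/(2d)},
\]
where the product is over the coordinates of $v$. Jensen's inequality and a change of
measure now give
\[
e^{tq-1/(2\beta^2)}
\le\E\,e^{t|\ip{v_1(H)}w|-\ell_w(H)}
=\E\,e^{t|\ip{v_1(N)}w|}
\le2e^{t^2/(2d)}.
\]
Taking $t=dq$ yields $dq^2\le\beta^{-2}+2\log2$. As $d\ge2$ and
$\sqrt{\log2}<\frac56$, we get $q\le\frac1{\beta\sqrt d}+\frac56$.

Finally, $(d^2+d)/(2\sqrt{2\pi})\ge d^{1/4}$ for $d\ge2$, so \eqref{eq:beta} gives
$\beta\ge d\sqrt{\log(d/\delta)}/(\sqrt2\,n\eps)$. The hypothesis on $n$ forces
$6\rho-5>0$ and implies $\frac1{\beta\sqrt d}<\frac{\sqrt2}9(6\rho-5)<\rho-\frac56$.
\end{proof}

\section{Conclusion}

The near-optimality of \ppca\ rests on two scaling facts. Halving the angle to the
top eigenvector shrinks surface measure by a factor of at most $2^{d-1}$, and it at
least halves the variance that is missed. Scaling a ball of possible eigenvectors by
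a constant factor changes its volume exponentially in $d$, which offsets the privacy
cost of replacing $d/\eps$ records.

As in CSS, the two bounds still differ in their dependence on the accuracy, which is
$(1-\rho)^{-1}$ in the upper bound and $(1-\rho)^{-1/2}$ in the lower bound. We have
also treated only one component. Halving all principal angles at once is the natural
analogue of Lemma~\ref{lem:half} for subspaces, but we have not pursued it here.

\end{document}
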